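# Optimal Approximation Rates for Equivariant Architectures, Universal or Not

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that, for a broad class of equivariant architectures, the ability to approximate a function implies the ability to approximate it efficiently. The class contains the architectures assembled from MLP blocks and real-analytic operations, with a standard invariant or vector-valued readout. Universality is not assumed. If a Hölder function lies in the closure of such an architecture, any unconstrained ReLU approximation of it can be converted into a model of the architecture, at the price of a constant factor and polylogarithmically many extra parameters. Consequently, for every $s>0$, the $C^s$ functions in the closure are approximated to accuracy $\epsilon$ with $O(\epsilon^{-D/2s})$ parameters, where $D$ is the dimension of the space of inputs that the architecture distinguishes. For EGNN, DimeNet, Vector Neurons and MACE on $n$ points we obtain the exact order $\epsilon^{-(3n-6)/2s}$, answering a question of Siegel, Hordan, Lawrence, Syed and Dym. We also prove that gaps between equivariant methods exist. Repeated pooling over a continuous group changes the exact order to $\epsilon^{-D/3s}$, and pairwise pooling needs only $O(\log(1/\epsilon))$ parameters.

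**Keywords:** equivariant learning, approximation rates, canonicalization, subanalytic geometry, group pooling.

## 1 Introduction

A universality theorem says which functions a family of networks can approximate. An approximation rate says what this costs. For ReLU networks on $[0,1]^N$ both questions are settled. In particular, accuracy $\epsilon$ on the unit ball of $C^s$ requires order $\epsilon^{-N/2s}$ parameters, and this many suffice (Yarotsky, 2018; Lu et al., 2021; Siegel, 2023).

For equivariant networks, most of the literature concerns the first question. Siegel et al. (2026) began a systematic study of the second. For $s\le1$, and up to logarithmic factors, they showed that Deep Sets, transformers, frame averaging and bi-Lipschitz models attain the ReLU rate with $N$ replaced by the dimension of the orbit space. Their constructions are specific to those models. They left three questions open.

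1. What are the rates of EGNN (Satorras et al., 2021), DimeNet (Gasteiger et al., 2020), Vector Neurons (Deng et al., 2021) and MACE (Batatia et al., 2022), given that these models may fail to be universal?
2. What happens for smoothness $s>1$?
3. Are there provable gaps between the rates of different equivariant methods?

We answer all three.

### 1.1 Main Results

**First setting: tame architectures.** We call an architecture *tame* if one subanalytic feature map captures everything it can express, and the architecture approximates that map cheaply. Theorem 3 compares a tame architecture with unconstrained networks, one target at a time. Suppose that $f$ is Hölder and that the architecture can approximate $f$ at all. If some ReLU network with $S$ parameters has error $\epsilon$ on $f$, then the architecture has error $O(\epsilon)$ with
$$O\big(S+\log^{C}(1/\epsilon)\big)$$
parameters. Thus every polynomial rate known for ReLU networks on a Hölder target carries over. Theorem 4 deduces the rate $\epsilon^{-D/2s}$ for all $s>0$, with no logarithmic factor, and gives a matching lower bound. Neither proof uses a group or needs to know which inputs the architecture confuses.

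**Second setting: standard models.** Theorem 8 shows that architectures built from MLP blocks and analytic operations are tame. This includes Deep Sets, transformers, message passing with sum aggregation, and tensor product networks. Corollary 9 gives the exact rate of the four models in the first question.

**Third setting: pooling over a continuous group.** The models above reuse each weight a bounded number of times. A network that pools over a continuous orbit reuses its weights infinitely often. Theorem 10 shows that this improves the exponent. With $P$ parameters and $q$ pooling operations, the optimal error has order $(P^2q)^{-s/D}$.

| Models | Targets | Parameters for accuracy $\epsilon$ |
|---|---|---|
| Any tame architecture | $C^s$ functions in its closure | $O(\epsilon^{-D/2s})$ |
| EGNN, DimeNet, Vector Neurons, MACE | $C^s$ functions in their closure | $\Theta(\epsilon^{-(3n-6)/2s})$ |
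| Pooling networks | invariant $C^s$ functions | $\Theta(\epsilon^{-D/3s})$ |
| Pairwise pooling networks | invariant $C^s$ functions | $O(\log(1/\epsilon))$ |

*Table 1: Summary. For a universal invariant model, $D$ is the dimension of the orbit space.*

**Discussion and Future Work.** Our constants depend on the architecture and the number of points, and we do not estimate them. Separations that grow with the input size, such as that of Zweig and Bruna (2022), are therefore compatible with our results. We require an MLP in the readout, so a bare sum of local energies is not covered. The gaps in Theorem 10 concern parameter counts. They use exact pooling and high-precision weights, and give no saving in arithmetic.

### 1.2 Related Work

**Separation and universality.** Finite sets of separating features are constructed by Dym and Gortler (2025) and Amir et al. (2023). Pacini et al. (2025) study the stabilization of separation power. The finiteness argument in Theorem 8 belongs to this circle of ideas. Dym et al. (2026) prove completeness and universality for a geometric message passing architecture. Our vector readout follows Villar et al. (2021).

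**Rates and simulation.** Besides Siegel et al. (2026), Gonon et al. (2026) give rates for graph networks with random features. Closest to Theorem 3 is Bhattacharyya (2026), who simulates unconstrained networks by set and graph networks on Boolean or quantized inputs. That work also reconstructs an equivalent input and then evaluates the given network on it. Its reconstruction is combinatorial and has explicit cost. Ours handles real inputs, continuous symmetries and unknown equivalence relations. It must also avoid the obstruction of Dym, Lawrence and Siegel (2024), who show that continuous canonicalization is often impossible. For other uses of o-minimality in network approximation, see Kinn and Petersen (2026) and Kratsios et al. (2026).

**Capacity and weight sharing.** We use bit extraction (Bartlett et al., 1998; Yarotsky, 2018), and the multiscale and median constructions of Lu et al. (2021) and Siegel (2023). Floor activations are known to improve rates (Shen et al., 2021); we show that group pooling produces them. Petersen and Sepliarskaia (2022) and Sepliarskaia et al. (2024) study the VC dimension of group convolutional networks whose inputs are signals on the group. Our inputs have fixed finite dimension.

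### 1.3 Paper Structure

Section 2 contains definitions and the geometric facts we use. Sections 3, 4 and 5 treat the three settings in order.

## 2 Preliminaries

**Notation.** We write $|\cdot|$ for the Euclidean or operator norm and $\|\cdot\|_K$ for the supremum norm on $K$. Positive constants $C,c,A,\gamma$ may change between occurrences. They never depend on the target or the accuracy. All accuracies are assumed sufficiently small, and $\operatorname{plog}(\eta)$ stands for $C\log^C(1/\eta)$.

**ReLU networks.** A ReLU network is a finite acyclic graph in which each node computes an affine function of earlier nodes, optionally followed by $t\mapsto t_+$. Its size is its number of weights and biases. Maxima, medians and clipping to an interval are computed exactly. Multiplication on $[-1/\eta,1/\eta]^2$ costs $O(\log(1/\eta))$ parameters at accuracy $\eta$ (Yarotsky, 2017). A function analytic near a closed box costs $\operatorname{plog}(\eta)$, since its Chebyshev expansion converges geometrically.

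**Regularity.** Let $s=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$. The class $\mathcal C^s$ consists of the functions on Euclidean space whose derivatives of order at most $k$ are bounded by $1$, and whose derivatives of order $k$ are $\alpha$-Hölder with constant $1$.

**Subanalytic geometry.** Subanalytic always means globally subanalytic, that is, definable in $\mathbb R_{\rm an}$. Semialgebraic maps and analytic maps restricted to closed boxes are subanalytic, and the class is closed under first-order definitions. We use the standard dimension theory and the following facts.

**(S1)** A subanalytic family of nonempty sets has a subanalytic selection. A subanalytic function on $\mathbb R^m$ is continuous and has locally constant sign outside a closed, nowhere dense subanalytic set (van den Dries, 1998, Chapters 3 and 6).

**(S2)** For a nowhere dense subanalytic $Z\subset\mathbb R^m$, there are a direction and an integer $b$ such that every line in that direction meets $Z$ in at most $b$ points (ibid., Chapter 7, Theorem 4.2, and uniform finiteness).

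**(S3)** A positive subanalytic function of $t>0$ lies between $t^A$ and $t^{-A}$ for small $t$. A continuous subanalytic map $h$ on a compact set is Hölder. If it has a zero, it satisfies the Łojasiewicz inequality $\operatorname{dist}(x,h^{-1}(0))\le C|h(x)|^\gamma$ (Bierstone and Milman, 1988, §6). Hence, if $g$ is $\alpha$-Hölder with constant $L$ and vanishes on $h^{-1}(0)$, then
$$|g|\le CL|h|^{\gamma},\tag{1}$$
where $C$ and $\gamma$ depend only on $h$ and $\alpha$.

**(S4)** A compact subanalytic set of dimension $D\ge1$ is the image of finitely many disjoint closed cubes in $(0,1)^D$ under a map analytic near these cubes. This is the uniformization theorem (ibid., Theorem 0.1), written in coordinate charts.

**(S5)** Every subanalytic function on $\mathbb R^m$ is built from coordinates and constants by finitely many of the following operations:

- sums and products;
- $t\mapsto t_+^\beta$ for $\beta\in\mathbb Q$, taken to be $0$ for $t\le0$;
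- functions analytic near $[-1,1]^k$, applied to arguments clipped to $[-1,1]$.

Indeed, such a function is piecewise given by terms in restricted analytic functions, inverses and roots (van den Dries, Macintyre and Marker, 1994, Corollary 2.15). The pieces are described by signs of terms (Denef and van den Dries, 1988), and the case $\beta=0$ supplies their indicators.

**(S6)** The ring of germs of real-analytic functions on a closed box is Noetherian (Frisch, 1967). So the common zero set of any family of them is the common zero set of a finite subfamily.

**Architectures.** Fix a compact subanalytic domain $K\subset\mathbb R^N$ and an output dimension $a$.

**Definition 1.** An *encoder* is a pair of continuous maps $E:K\to\mathbb R^m$ and $V:K\to\mathbb R^{a\times J}$ such that the entries of $V^TV$ are among the coordinates of $E$. An *architecture* $\mathcal A$ is a family of encoders, each with a parameter count. Its *models* are the functions
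$$x\mapsto V(x)\,\rho(E(x)),$$
where $\rho$ is a ReLU network whose size is added to that count. We write $\overline{\mathcal A}$ for the uniform closure of the models.

Here $E$ lists invariant features, and the columns of $V$ are equivariant vector features. Invariant models are the case $V=1$. For outputs attached to the points of a cloud, replace $K$ by $K\times\{1,\dots,n\}$.

Call $f:K\to\mathbb R^a$ *admissible* for $(E,V)$ if $f(x)\in\operatorname{range}V(x)$ for every $x$, and $V^Tf$ is constant on the fibres of $E$. This property passes to limits. For $V=1$ it says that $f$ factors through $E$.

**Definition 2.** An architecture $\mathcal A$ is *tame* if there is a subanalytic encoder $(E,V)$, called its *core*, such that:

1. every model of $\mathcal A$ is admissible for the core;
2. the core is approximated uniformly to accuracy $\eta$ by encoders of $\mathcal A$ with $\operatorname{plog}(\eta)$ parameters.

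We put $D=\dim E(K)$ and assume $D\ge1$.

## 3 Approximation Rates for Tame Architectures

Fix a tame architecture $\mathcal A$ with core $(E,V)$. A *chart* is a continuous subanalytic map $\phi:\Omega\to K$ whose image meets every fibre of $E$, where $\Omega\subset\mathbb R^k$ is compact and is the closure of its interior. If $K$ is the closure of its interior, the identity is a chart.

**Theorem 3 (Transfer).** *Fix a chart $\phi$ and $\alpha\in(0,1]$. Let $f\in\overline{\mathcal A}$ have supremum norm and $\alpha$-Hölder constant at most $1$. For every ReLU network $\psi$ of size $S$ and every $\eta$, there is a model $F$ of $\mathcal A$ with at most $CS+\operatorname{plog}(\eta)$ parameters such that*
$$\|f-F\|_K\le C\|f\circ\phi-\psi\|_\Omega+\eta .$$

The identity chart gives the comparison stated in the introduction. A chart of dimension $D$ gives the optimal rate.

For the lower bound, say that a family of models has *linear cost* if each model with $P$ parameters can be evaluated from a fixed feature map of $x$ by a straight-line program of length $O(P)$. The program may use $+,-,\times,\div,\max$ and arbitrary real constants.

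**Theorem 4 (Rates).** *Let $s>0$, and let $\mathcal F^s$ consist of the functions in $\mathcal C^s$ whose restrictions to $K$ lie in $\overline{\mathcal A}$.*

*(a) Every $f\in\mathcal F^s$ is approximated on $K$ within $CP^{-2s/D}$ by a model of $\mathcal A$ with at most $P$ parameters. The same holds for plain ReLU networks.*

*(b) Suppose the core extends to a $C^{\lceil s\rceil}$ map near $K$, and $V\ne0$ on a dense subset of $K$. Then every family of linear cost has worst-case error at least $cP^{-2s/D}$ on $\mathcal F^s$.*

The idea is to recover from $E(x)$ some point of the same fibre and to evaluate $\psi$ there. No continuous map need do this. We instead construct a fixed number of small networks, most of which succeed at any given input.

### 3.1 Preliminaries: Approximating Subanalytic Maps

**Lemma 5.** *Let $\Phi:\mathbb R^m\to\mathbb R^k$ be subanalytic, possibly discontinuous, and let $R>0$. There are an odd integer $r$ and a vector $v$ of norm $1/r$ with the following property. For every $\delta$ there is a ReLU network $\widetilde\Phi$ of size $\operatorname{plog}(\delta)$ such that, for each $|w|\le R$, the inequality $|\widetilde\Phi-\Phi|\le\delta$ holds at more than half of the points $w+j\delta v$, $j=1,\dots,r$.*

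*Proof.* For a nonempty, closed, nowhere dense subanalytic set $Z$, put
$$Q_\lambda=\{w:\ |w|\le R+1,\ \operatorname{dist}(w,Z)\ge\lambda\}.$$
Call a subanalytic function *cheap* if, for some such $Z$ and all small $\lambda$, a network of size $\operatorname{plog}(\lambda)$ approximates it within $\lambda$ on $Q_\lambda$. We may always enlarge $Z$. Since $Q_\lambda\subset Q_{\lambda^A}$, we may also demand accuracy $\lambda^A$ for any fixed $A$.

We show that the operations in (S5) preserve cheapness. Let $u$ be cheap. By (S1), we may assume that $u$ is continuous and has locally constant sign off $Z$. Then $Q_\lambda$ and $Q_\lambda\cap\{u\neq0\}$ are compact. Apply (S3) to the extreme values of $|u|$ on the latter set. At each point of $Q_\lambda$ we get
$$u=0\qquad\text{or}\qquad\lambda^A\le|u|\le\lambda^{-A}.\tag{2}$$
The upper bound shows that products of cheap functions are cheap. Sums and clipped analytic functions are immediate.

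It remains to treat $u_+^\beta$. If $|\tilde u-u|\le\lambda^A/3$, then by (2), clipping $3\lambda^{-A}\tilde u-1$ to $[0,1]$ gives exactly the indicator of $u>0$. On $[\lambda^A,\lambda^{-A}]$ we have
$$t^\beta=\sum_l \chi_l(t)\,2^{l\beta}\big(\operatorname{clip}_{[1/2,2]}(2^{-l}t)\big)^\beta ,$$
where $\chi_l$ is the hat function with knots $2^{l-1},2^l,2^{l+1}$. There are $O(\log(1/\lambda))$ terms, and $t^\beta$ is analytic near $[1/2,2]$. So this function costs $\operatorname{plog}(\lambda)$ parameters. Its Lipschitz constant is at most a power of $1/\lambda$. Evaluate it at a sufficiently accurate $\tilde u$, clipped to $[\lambda^A,\lambda^{-A}]$, and multiply by the indicator. This shows that $u_+^\beta$ is cheap.

Hence all coordinates of $\Phi$ are cheap, with a common $Z$. Take the direction of $v$ and the integer $b$ from (S2), and put $r=2b+1$. At most $b$ of the points $w+j\delta v$ lie in $Z$. The median of their distances to $Z$ is therefore positive, and it is continuous in $w$. Its minimum over $|w|\le R$ is a positive subanalytic function of $\delta$, hence at least $\delta^A$. Use the networks for $\lambda=\delta^A$, with $A\ge2$. ∎

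**Corollary 6.** *Let $h$ be a continuous subanalytic map on a compact set $X$. There are networks $\tilde h$ of size $\operatorname{plog}(\eta)$ such that $|\tilde h(y)-h(x)|\le\eta$ whenever $x\in X$ and $|y-x|\le\eta^A$.*

*Proof.* Let $\pi$ be a subanalytic nearest-point map onto $X$. Apply Lemma 5 to $h\circ\pi$ with $\delta=\eta^A$, and take the coordinatewise median over the shifts of $y$. Each shifted point $y'$ satisfies $|\pi(y')-x|\le4\delta$. Since $h$ is Hölder, the error is at most $C\delta^\gamma$, which is below $\eta$ for large $A$. ∎

### 3.2 Canonicalization by Majority

**Proposition 7.** *Fix a chart $\phi$. There is an odd $r$ such that, for every small $t>0$, there are networks $z_1,\dots,z_r$ of size $\operatorname{plog}(t)$ with the following property. If $x\in K$ and $|y-E(x)|\le t^A$, then more than half of the indices $j$ satisfy*
$$z_j(y)\in\Omega\qquad\text{and}\qquad|E(\phi(z_j(y)))-E(x)|\le5t.$$

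*Proof.* Put $e=E\circ\phi$ and $Y=E(K)=e(\Omega)$. Let $d(z)$ be the distance from $z$ to the complement of $\Omega$. The image of the interior of $\Omega$ is dense in $Y$, so it contains a finite $t$-net of $Y$. Hence
$$\inf_{y\in Y}\ \max\{d(z):\ z\in\Omega,\ |e(z)-y|\le t\}>0 .$$
This quantity is subanalytic in $t$. For small $t$ it is therefore at least $t^B$, for some integer $B$.

By (S1), there is a subanalytic map $\Phi$ such that
$$\Phi(y,t)\in\Omega,\qquad d(\Phi(y,t))\ge t^B,\qquad |e(\Phi(y,t))-y|\le2t$$
whenever $t>0$ is small and $\operatorname{dist}(y,Y)\le t$. Set $\Phi=0$ elsewhere. Apply Lemma 5 with $\delta=t^A$, where $A$ is large, and define
$$z_j(y)=\widetilde\Phi\big((y,t)+j\delta v\big).$$
Each shifted point $(y',t')$ satisfies $t/2\le t'\le2t$ and $|y'-E(x)|\le2\delta\le t'$. For a majority of indices, $z_j(y)$ lies within $\delta<(t/2)^B$ of $\Phi(y',t')$, and thus lies in $\Omega$. Since $e$ is Hölder, these indices satisfy
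$$|e(z_j(y))-E(x)|\le C\delta^\gamma+4t+2\delta\le5t.\qquad∎$$

### 3.3 Proof of Theorem 3

The target $f$ is admissible, because it lies in $\overline{\mathcal A}$. Its coefficients with respect to the columns of $V$ may be unbounded near points where the rank of $V$ drops. We begin by regularizing them.

**Step 1: regularization.** For $0<\mu\le1$ define
$$W_\mu=(V^TV+\mu^2I)^{-1/2},\qquad U_\mu=VW_\mu,\qquad g_\mu=U_\mu^Tf .$$
Then $|U_\mu|\le1$, $|W_\mu|\le1/\mu$, and $I-U_\mu U_\mu^T=\mu^2(VV^T+\mu^2I)^{-1}$.

On $K\times\{|w|\le1\}$, the Hölder function $\langle w,f(x)\rangle$ vanishes wherever $V(x)^Tw=0$. By (1),
$$|\langle w,f(x)\rangle|\le C|V(x)^Tw|^\gamma .$$
For a unit vector $\xi$, take $w=\mu^2(VV^T+\mu^2I)^{-1}\xi$. The singular value decomposition gives $|w|\le1$ and $|V^Tw|\le\mu/2$. Also $\langle w,f\rangle=\langle\xi,f-U_\mu g_\mu\rangle$. Therefore
$$\|f-U_\mu g_\mu\|_K\le C\mu^\gamma.\tag{3}$$

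**Step 2: stability.** The matrix $\mu^2W_\mu$, extended by zero at $\mu=0$, is a continuous subanalytic function of $(E(x),\mu)$. It is therefore Hölder. So $g_\mu=W_\mu V^Tf$ is Hölder with a fixed exponent and constant $C\mu^{-2}$. It is also constant on the fibres of $E$. Applying (1) on $K\times K$ gives
$$|g_\mu(x)-g_\mu(x')|\le C\mu^{-2}|E(x)-E(x')|^\gamma.\tag{4}$$
Choose $\mu$, and then $t$, to be fixed powers of $\eta$ so that (3) is at most $\eta$, and (4) is at most $\eta$ when $|E(x)-E(x')|\le5t$.

**Step 3: the model.** Clip the coordinates of $\psi$ to $[-1,1]$, which does not increase its error. Call the resulting error $\epsilon$. Apply Corollary 6 to $(z,\mu)\mapsto\mu^2U_\mu(\phi(z))$. With approximate multiplication, we obtain a network $\chi$ of size $S+\operatorname{plog}(\eta)$ that is within $\eta$ of $(U_\mu\circ\phi)^T\psi$ on $\Omega$. Since $|U_\mu|\le1$,
$$\|\chi-g_\mu\circ\phi\|_\Omega\le\epsilon+\eta.$$

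Let $\tilde g(y)$ be the coordinatewise median of the vectors $\chi(z_j(y))$. Suppose $|y-E(x)|\le\eta^A$, with $A$ large. By Proposition 7 and (4), most of these vectors are within $\epsilon+2\eta$ of $g_\mu(x)$. Hence
$$|\tilde g(y)-g_\mu(x)|\le\sqrt J\,(\epsilon+2\eta).$$
Corollary 6, applied to $\mu^2W_\mu$, now gives a network $\rho$ with $|\rho(y)-W_\mu(x)\tilde g(y)|\le\eta$ for these $y$, after increasing $A$. In particular, $|\rho(y)|\le C/\mu$.

Choose an encoder $(\tilde E,\tilde V)$ of $\mathcal A$ within $\min(\eta^A,\mu\eta)$ of the core, and put $F=\tilde V\rho(\tilde E)$. Then $F$ is within $C\eta$ of $U_\mu\tilde g(\tilde E)$. With (3), this gives
$$\|f-F\|_K\le\sqrt J\,\epsilon+C\eta .$$
The model consists of $r$ copies of $\psi$ and $\operatorname{plog}(\eta)$ further parameters. Rescaling $\eta$ completes the proof. ∎

The argument uses $\psi$ only through its values. We will need this observation in Section 5.

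### 3.4 Proof of Theorem 4

(a) By (S1), the map $E:K\to E(K)$ has a subanalytic section. The closure of its image is a compact subset of $K$ of dimension $D$. By (S4), this set is the image of an analytic chart $\phi$ on a union of cubes $\Omega\subset(0,1)^D$.

After multiplication by a fixed cutoff, $f\circ\phi$ extends to a function in $C\cdot\mathcal C^s$ on $\mathbb R^D$. Such functions are approximated on the unit cube within $CS^{-2s/D}$ by networks of size $S$ (Siegel, 2023). Apply Theorem 3 with $S=cP$ and $\eta=P^{-2s/D}$. For plain ReLU networks, also approximate the core by Corollary 6 and approximate the final product.

(b) The set $E(\{V\ne0\})$ is dense in $E(K)$, so it has dimension $D$. Hence there are an entry $V_{ij}$, a sign and a constant $c$ such that $K'=\{\pm V_{ij}\ge c\}$ satisfies $\dim E(K')=D$. For each $M$, choose $x_1,\dots,x_M\in K'$ whose images are $h$-separated, with $h=cM^{-1/D}$.

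Let $\beta$ be a smooth bump supported in the ball of radius $1/3$, with $\beta(0)=1$. For $\sigma\in\{\pm1\}^M$ put
$$f_\sigma(x)=\pm c\,h^s\,V(x)e_j\sum_{l=1}^M\sigma_l\,\beta\Big(\frac{E(x)-E(x_l)}{h}\Big).$$
This function lies in $\overline{\mathcal A}$, by Definition 2 and the classical universal approximation theorem. For small $c$, after a fixed cutoff outside $K$, it also lies in $\mathcal C^s$. We conclude:

> $(*)$ Models with worst-case error below $c'M^{-s/D}$ on $\mathcal F^s$ realize all $2^M$ sign patterns at $x_1,\dots,x_M$ in their $i$-th output, with a common positive margin.

A fixed program of length $O(P)$, with its constants regarded as parameters, has VC dimension $O(P^2)$ (Goldberg and Jerrum, 1995). There are $P^{O(P)}$ such programs. By Sauer's lemma their union also has VC dimension $O(P^2)$. Taking $M$ to be a large multiple of $P^2$ proves the claim. ∎

## 4 Approximation Rates for Standard Equivariant Models

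Fix a continuous subanalytic feature map $T$ on $K$. It may contain coordinates, distances, unit directions and piecewise analytic cutoffs. A *scheme* is a finite computation graph that takes $T(x)$ to an encoder. It has two kinds of nodes.

- A *gate* is a map that is real-analytic on its whole Euclidean domain, possibly with trainable weights. Examples are linear layers, sums, tensor products, Clebsch–Gordan contractions and softmax.
- A *slot* is filled with an arbitrary ReLU network. Several slots may share a network, whose parameters are counted once.

An architecture is *analytic* if it consists of all fillings of a family of schemes that is closed under running two schemes side by side. This operation concatenates the features and includes all inner products of the vector features.

**Theorem 8.** *Every analytic architecture is tame. Its core can be taken to be an analytic function of $T(x)$, with fibres on which all invariant features of the architecture are constant.*

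*Proof.* First fill the slots with polynomials. The resulting encoders are analytic functions on a box $Q\supset T(K)$. To each one associate the zero sets
$$\{(p,p')\in Q^2:\ E(p)=E(p')\},\qquad\{(p,w)\in Q\times[-1,1]^a:\ V(p)^Tw=0\}.$$
By (S6), finitely many encoders realize both intersections over the whole family. Let $(E,V)$ be their concatenation.

Let $(E_1,V_1)$ be any other polynomial filling. By the second intersection, $\operatorname{range}V_1(x)\subset\operatorname{range}V(x)$. By the first, applied to the concatenation of the two encoders, both $E_1$ and $V^TV_1$ are constant on the fibres of $E$. So every $V_1\rho(E_1)$ is admissible. By the Weierstrass theorem, each ReLU filling is a uniform limit of polynomial fillings. The same conclusions therefore hold for ReLU fillings.

Conversely, replace each of the finitely many polynomials in the core by a ReLU network of size $O(\log(1/\eta))$, accurate to $c\eta$ on a large box. The graph is fixed, and its gates and polynomials are locally Lipschitz. So the total error is at most $\eta$. ∎

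No group appears in this argument. It applies equally to invariant networks for noncompact groups and to graph networks limited by the Weisfeiler–Leman test. Any single continuous semialgebraic encoder is also tame, being its own core. This covers sorting and max filter banks without a bi-Lipschitz assumption.

Now let $n\ge3$. Let $K$ be the closure of the set of clouds in $\mathbb R^{3\times n}$ with $|x_i|<1$ and $|x_i-x_j|>r_0$, where $r_0>0$ is small enough for this set to be nonempty. We consider the four models under the following conventions.

- All pairs of points interact. The input basis functions, angular degree and correlation order are fixed.
- The learnable MLP blocks are ReLU networks of any size.
- Parallel channels are allowed, including several coordinate channels in EGNN.
- The readout is that of Definition 1, and it has access to the pooled invariant features.
- Vector Neurons act on centred clouds with edge features and mean pooling. Their nonlinearity has the usual fixed stabilizer $c_0>0$:
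$$\nu(p,k)=p-\frac{\min(\langle p,k\rangle,0)}{|k|^2+c_0}\,k .$$

**Corollary 9.** *Let $\mathcal A$ be EGNN, DimeNet, Vector Neurons or MACE, and let $s>0$. Then $\mathcal A$ is tame, and the number of parameters needed for worst-case accuracy $\epsilon$ on $\mathcal F^s$ is*
$$\Theta\big(\epsilon^{-(3n-6)/2s}\big).$$
*This holds for invariant outputs and, for the three models with vector features, for vector outputs at each point. Plain ReLU networks need the same order on each of these classes.*

*Proof.* Take $T$ to contain the centred coordinates, distances, unit directions and input basis functions. It is analytic near $K$. In EGNN, DimeNet and MACE, all further operations outside the MLP blocks are polynomial. So Theorem 8 applies.

The nonlinearity $\nu$ is not analytic. However, $\nu(p,0)=p$, and
$$\kappa(p,k):=2p-\nu(p,k)+\nu(-p,k)=\frac{\langle p,k\rangle\,k}{|k|^2+c_0}$$
is analytic. The networks that use $\nu$ only in these two ways form an analytic subarchitecture. We claim that it is dense.

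As $t\to0$, the map $c_0t^{-2}\kappa(p,tk)$ converges locally uniformly to $B(p,k)=\langle p,k\rangle k$. Moreover,
$$B(p',k+\lambda k)-B(p',k-\lambda k)=4\lambda\langle p',k\rangle k .$$
Taking $p'=p$ or $p'=k$ and iterating, we obtain $k$ times any polynomial in $\langle p,k\rangle$ and $|k|^2$. By the Weierstrass theorem, $\nu$ is a locally uniform limit of networks built from $\kappa$. So the core of the subarchitecture is a core for Vector Neurons.

Next we compute $D$. The invariant features of all four models approximate the power sums $\sum_{i\ne j}|x_i-x_j|^{2l}$. In EGNN, DimeNet and MACE, these are sums of radial messages. In Vector Neurons, pool $|x_i-x_j|^{2l-2}(x_i-x_j)$ over $j$, take the inner product with $x_i$, and pool over $i$.

Thus a value of $E$ determines the vector of pairwise distances up to finitely many choices. Conversely, this vector determines the cloud up to a rigid motion, and hence determines $E$ up to finitely many choices. The distance vectors form a set of dimension $3n-6$, so $D=3n-6$.

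In the vector case, the range of the core contains $\sum_j(x_i-x_j)$, which is nonzero on a dense set. Finally, each weight is used a bounded number of times, so the models have linear cost. Both parts of Theorem 4 apply. ∎

**Remark.** The upper bounds also hold with SiLU blocks, because $\lambda^{-1}\operatorname{SiLU}(\lambda t)\to t_+$ uniformly as $\lambda\to\infty$.

**Remark.** Universality cannot replace tameness. Consider Deep Sets on $[0,1]^2$ with one hidden ReLU layer before the sum. This architecture is universal. But its inner network is affine on some interval $[t-h,t+h]$ with $2h\ge1/(P+1)$, so it confuses $\{t-h,t+h\}$ with $\{t,t\}$. Its error on $x_1^2+x_2^2$ is therefore at least $cP^{-2}$, whereas ReLU networks converge exponentially on this target.

## 5 Pooling over a Continuous Group

Let $G\le O(N)$ be compact, and suppose that its identity component $G^0$ fixes no nonzero vector. An example is $O(d)\times S_n$ acting on centred point clouds, with $d\ge2$. Let $K$ be the closed unit ball, and let $\mathcal F_G^s$ be the set of invariant functions in $\mathcal C^s$. Let $E$ list generators of the invariant polynomials. Its fibres are the orbits, so $D=\dim E(K)$ is the dimension of the orbit space. By the proof of Theorem 4, ReLU networks need $\Theta(\epsilon^{-D/2s})$ parameters on $\mathcal F_G^s$, and no family of linear cost does better.

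On input $x$, a *pooling network* runs one ReLU network at every $y\in Gx$. It may also contain *pooling nodes*. Such a node takes an earlier node $h$ and returns
$$\max_{y'\in Gx}h(y')$$
at every $y$. Each pooling node counts as one parameter. The output is a pooling node, so the model is exactly invariant. These are the max-pooling equivariant layers of Zaheer et al. (2017), applied to an orbit. They are also deep versions of the max filters of Cahill et al. (2024).

A *pairwise pooling network* may in addition use the message passing operation
$$y\mapsto\max_{y'\in Gx}\Psi(h(y),h(y')),$$
where $h$ is a list of earlier nodes and $\Psi$ is a ReLU network whose parameters are counted.

**Theorem 10.** *Let $s>0$.*

*(a) For $C\le q\le P$, the optimal worst-case error on $\mathcal F_G^s$ of pooling networks with at most $P$ parameters and $q$ pooling nodes is $\Theta((P^2q)^{-s/D})$. In particular, pooling networks need $\Theta(\epsilon^{-D/3s})$ parameters.*

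*(b) Pairwise pooling networks attain accuracy $\epsilon$ on $\mathcal F_G^s$ with $O(\log(1/\epsilon))$ parameters.*

### 5.1 Preliminaries: Sweeping an Interval

Let $\tau(t)=1-|2t-1|$ be the tent map on $[0,1]$. Its iterates are $\tau^k(t)=2\operatorname{dist}(2^{k-1}t,\mathbb Z)$.

Suppose $|x|\ge\eta$. Then some coordinate satisfies $|x_i|\ge\eta/\sqrt N$. The set $G^0x$ is connected. Its Haar average is fixed by $G^0$, hence zero. So $y_i$ takes every value between $0$ and $x_i$ on the orbit. For a suitable $k=O(\log(1/\eta))$, the nodes $u_i(y)=\tau^k((y_i+1)/2)$ therefore satisfy
$$\{u_i(y):\ y\in Gx,\ 1\le i\le N\}=[0,1].\tag{5}$$

It suffices to construct a node that is within $\epsilon$ of $f(x)$ on the whole orbit whenever $|x|\ge\eta$, where $\eta=\epsilon^{1/\min(s,1)}$. Indeed, put $\lambda(y)=\operatorname{clip}_{[0,1]}(|y|_\infty/\eta-1)$. Clip the node to $[f(0)-2\lambda,f(0)+2\lambda]$, and then pool.

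- If $\lambda=1$, this interval contains $f(x)$, so clipping does not increase the error.
- If $\lambda<1$, then $|f(0)-f(x)|\le C\epsilon$. The clipped value lies between $f(0)$ and the original value, and it equals $f(0)$ when $|x|<\eta$.

The final error is thus at most $C\epsilon$ on $K$. We assume (5) in the constructions below.

### 5.2 The Upper Bound in Theorem 10(a)

**One pooling node computes a floor.** Let $B=2^b$ and $v_i=Bu_i$. The nodes $2\operatorname{dist}(v_i,\mathbb Z)=\tau^{b+1}(u_i)$ are computed once, with $O(b)$ parameters. For a node $z$ that is constant on the orbit, define the *floor gate*
$$\operatorname{fl}(z)=\max_{y\in Gx}\max_i\big[v_i-2\operatorname{dist}(v_i,\mathbb Z)-2(v_i-z)_+\big].$$
It costs one pooling node and $O(1)$ parameters.

If $w\in\{0,\dots,B-1\}$ and $z\in[w,w+\frac12]$, then $\operatorname{fl}(z)=w$. The value $w$ is attained, by (5). To see that it is not exceeded, note that for $v_i>w$ the subtracted terms total at least $v_i-w$. They are at least $2(v_i-w)$ on $[w,w+\frac12]$, at least $1$ on $[w+\frac12,w+1]$, and at least $2(v_i-w)-1$ beyond.

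**Lemma 11.** *Let $b'\le b$ and $q'$ be powers of two. Any table of $b'^2q'$ bits can be read from its binary address with $O(b'+q')$ parameters and $q'-1$ floor gates.*

*Proof.* Split the address into integers $i_1,i_3<b'$ and $i_2<q'$. Regard the table as an array of $b'$-bit words $w_{i_1,l}$. A piecewise linear function with $b'$ knots sends $i_1$ to
$$z=\sum_{l=0}^{q'-1}w_{i_1,l}(4B)^{-l}.$$
The terms with $l\ge1$ total at most $1/4$. So repeating $w=\operatorname{fl}(z)$, $z\leftarrow4B(z-w)$ produces all $q'$ words, and the last one needs no gate. The sum $\sum_l(w_{i_1,l}-B|l-i_2|)_+$ selects word $i_2$.

The leading bit of an integer $0\le w<2^{j+1}$ is $\operatorname{clip}_{[0,1]}(w-2^j+1)$. Extract the $b'$ bits in turn, and select bit $i_3$ in the same way as the word. ∎

Take powers of two $q_0\le b$ that are small constant multiples of $q$ and $P$, respectively. Let $\ell$ be the largest integer with $2^{\ell D}\le b^2q_0$. Let $\phi:\Omega\to K$ be the chart from Section 3.4, and let $g\in C\cdot\mathcal C^s$ extend $f\circ\phi$.

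We construct functions $g_0,\dots,g_\ell$ such that $|g-g_j|\le C2^{-js}$, and $g_j$ is a polynomial of degree less than $s$ on each dyadic cube of side $2^{-j}$. Start with $g_{-1}=0$. On a cube of level $j$, the Taylor polynomial of $g$ differs from $g_{j-1}$ by $O(2^{-js})$. In coordinates that rescale the cube to unit size, this difference has coefficients $O(2^{-js})$. Round them to multiples of $2^{-js}$, and add the result to $g_{j-1}$. The new error consists only of the Taylor and rounding errors, so the constants do not grow with $j$.

Level $j$ is thus described by a bounded number of tables of $2^{jD}$ bits. Put $k_j=\lfloor(\ell-j)D/3\rfloor$, and read these tables by Lemma 11 with
$$b'=\max(1,2^{-k_j}b),\qquad q'=\max(1,2^{-k_j}q_0).$$
This is possible because $b'^2q'\ge2^{jD}$. Summing over the levels gives $O(b)$ parameters and $O(q_0)$ floor gates.

Let $\xi=c2^{-\ell\max(s,1)}$. Suppose every coordinate of $z$ is at distance at least $\xi/3$ from $2^{-\ell}\mathbb Z$. Then steep ramps compute its binary addresses and local coordinates exactly. Approximate multiplication then gives $g_\ell(z)$ within $2^{-\ell s}$. These steps use a number of parameters polynomial in $\ell$.

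For arbitrary $z\in\Omega$, take the median over the points $z+j\xi(1,\dots,1)$, $0\le j\le2D$. Each coordinate spoils at most one of these points, so a majority are good. We obtain a network $\psi$ with floor gates such that
$$\|g-\psi\|_\Omega\le C2^{-\ell s}\le C(P^2q)^{-s/D}.$$

Finally, approximate the polynomial map $E(y)$ by a ReLU network and pool each coordinate. This uses $O(1)$ pooling nodes. It gives an approximation of $E(x)$ that is constant on the orbit. Apply to it the construction of Section 3.3, with $V=1$ and the network $\psi$. All inputs to floor gates are then constant on the orbit, as required. The additional cost is polylogarithmic in $P$. ∎

### 5.3 The Lower Bound in Theorem 10(a)

Fix the graph of a pooling network. Let $F_\theta(x)$ be its output for weights $\theta\in\mathbb R^P$. We impose no bound on the weights.

**Lemma 12.** *For each $x$ there is a nonzero real polynomial $Q_x$ of degree $2^{O(Pq)}$ such that $Q_x(\theta,F_\theta(x))=0$ for all $\theta$.*

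*Proof.* Let $\omega$ list the point $x$ and the coefficients of affine forms $l_0,\dots,l_N$ on $\mathbb R^N$. Consider the pairs $(\omega,z)$ such that $z$ is a local maximum value of $l_0$ on
$$Gx\cap\{l_1=\dots=l_N=0\}.$$
They form a semialgebraic set that depends only on $G$. A function on a subset of $\mathbb R^N$ has at most countably many local maximum values. So each fibre of this set has empty interior.

Describe the set by signs of finitely many polynomials. At each of its points $(\omega,z)$, one of these polynomials satisfies
$$p(\omega,z)=0,\qquad p(\omega,\cdot)\not\equiv0.\tag{6}$$
Otherwise all the signs would be locally constant in $z$, and the fibre would contain an interval.

Let $z_1,\dots,z_q$ be the pooled values in order, so that $z_q=F_\theta(x)$. Suppose the $i$-th maximum is attained at $y^*$. Freeze the activation pattern at $y^*$. Each preceding preactivation becomes an affine form in $y$, whose coefficients are polynomials of degree $O(P)$ in $\theta,z_1,\dots,z_{i-1}$.

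The forms that vanish at $y^*$ define an affine subspace, and at most $N$ of them suffice to define it. Near $y^*$ in this subspace, the frozen network agrees with the true one. So (6) applies. It shows that $z_i$ is a root of a polynomial $p_i(\theta,z_1,\dots,z_i)$ of degree $O(P)$, which is not identically zero in its last variable at the given values of the others. There are at most $C2^P(P+1)^N=2^{O(P)}$ possibilities for $p_i$.

Fix a sequence $p_1,\dots,p_q$. Consider the complex solutions of $p_1=\dots=p_q=0$ that satisfy these nondegeneracy conditions. They form a Zariski open subset of the solution variety, with finite fibres over $\theta$. So they lie in irreducible components of dimension at most $P$. By the Bézout inequality, these components have total degree at most $(CP)^q$. Their projection to $(\theta,z_q)$ therefore lies in a hypersurface of at most that degree (Heintz, 1983).

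Taking real or imaginary parts gives a nonzero real equation for the real points. Multiply these equations over the $2^{O(Pq)}$ sequences. ∎

Suppose pooling networks realize all sign patterns at $x_1,\dots,x_M$ with a common positive margin. For a fixed graph, choose a threshold $t$ within the margin such that no $Q_{x_l}(\cdot,t)$ vanishes identically. Only finitely many thresholds are excluded.

Each pattern realized with this margin persists on an open set of weights. So it occurs on a connected component of
$$\Big\{\theta:\ \prod_l Q_{x_l}(\theta,t)\ne0\Big\}.$$
On such a component, $F_\theta(x_l)-t$ never vanishes, so its sign is constant. There are at most $(CM2^{O(Pq)})^P$ components (Warren, 1968), and there are $P^{O(P)}$ graphs. Hence
$$2^M\le M^P2^{O(P^2q)},$$
which gives $M=O(P^2q)$. The lower bound follows from $(*)$, applied to the encoder $(E,1)$ with a radial cutoff. ∎

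### 5.4 Proof of Theorem 10(b)

Suppose the nodes $\tau^k(u_i)$ are available. The map $\tau^k$ is $2^k$-Lipschitz. By (5), every node $z(y)\in[0,1]$ therefore satisfies
$$\tau^k(z(y))=\max_{y'\in Gx}\max_i\big[\tau^k(u_i(y'))-2^k|u_i(y')-z(y)|\big].$$
This is one pairwise pooling operation with $O(1)$ parameters. Taking $z=\tau^k(u_i)$ produces the nodes $\tau^{2k}(u_i)$. So after $O(\ell)$ parameters, each of the maps $\tau^{2^j}$, $j\le\ell$, can be applied at constant cost.

Divide $[-2,2]^N$ into dyadic cubes on which $f$ varies by at most $\epsilon$. For each cube, record the first $w$ binary digits of $(f+1)/2$ at its centre. Here $w=O(\log(1/\epsilon))$ is a power of two with $2^{-w}\le\epsilon$. Concatenate the records into a string $\beta_0\beta_1\dots$ of length $2^\ell$, where $\ell=O(\log(1/\epsilon))$.

The map $\tau^2$ sends each of $I_0=[0,\frac14]$ and $I_1=[\frac34,1]$ onto $[0,1]$. So there is a number $\theta$ with $\tau^{2i}(\theta)\in I_{\beta_i}$ for every $i$.

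Given $y$ away from the cube boundaries, extract the binary digits $\iota_j$ of the position $i$ at which its record begins. Starting from $\theta$, apply $\tau^{2^{j+1}}$ for each $j$ with $\iota_j=1$. The choice between two values $t_0,t_1\in[0,1]$ is made by $\max(t_0-\iota_j,\ t_1-1+\iota_j)$. This yields $\tau^{2i}(\theta)$. Iterating $\tau^2$ and thresholding reads the $w$ digits of the record.

The cube boundaries are handled by a median of $2N+1$ shifts, as in Section 5.2. The error is $O(\epsilon)$ and the size is $O(\log(1/\epsilon))$. ∎

## References

- T. Amir, S. Gortler, I. Avni, R. Ravina, N. Dym. Neural injective functions for multisets, measures and graphs via a finite witness theorem. NeurIPS, 2023.
- P. Bartlett, V. Maiorov, R. Meir. Almost linear VC-dimension bounds for piecewise polynomial networks. *Neural Comput.*, 1998.
- I. Batatia et al. MACE: Higher order equivariant message passing neural networks for fast and accurate force fields. NeurIPS, 2022.
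- D. Bhattacharyya. The cost of symmetry: Universality and hardness for permutation-invariant neural networks. arXiv:2612.30403, 2026.
- E. Bierstone, P. Milman. Semianalytic and subanalytic sets. *Publ. Math. IHÉS*, 1988.
- J. Cahill, J. Iverson, D. Mixon, D. Packer. Group-invariant max filtering. *Found. Comput. Math.*, 2024.
- J. Denef, L. van den Dries. $p$-adic and real subanalytic sets. *Ann. of Math.*, 1988.
- C. Deng et al. Vector Neurons: A general framework for SO(3)-equivariant networks. ICCV, 2021.
- L. van den Dries. *Tame Topology and O-minimal Structures*. Cambridge, 1998.
- L. van den Dries, A. Macintyre, D. Marker. The elementary theory of restricted analytic fields with exponentiation. *Ann. of Math.*, 1994.
- N. Dym, T. Amir, G. C. Dang, C. Morris. A complete geometric message-passing architecture for point clouds. arXiv:2611.26384, 2026.
- N. Dym, S. Gortler. Low-dimensional invariant embeddings for universal geometric learning. *Found. Comput. Math.*, 2025.
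- N. Dym, H. Lawrence, J. Siegel. Equivariant frames and the impossibility of continuous canonicalization. ICML, 2024.
- J. Frisch. Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.*, 1967.
- J. Gasteiger, J. Groß, S. Günnemann. Directional message passing for molecular graphs. ICLR, 2020.
- P. Goldberg, M. Jerrum. Bounding the Vapnik–Chervonenkis dimension of concept classes parameterized by real numbers. *Mach. Learn.*, 1995.
- L. Gonon, T. Meyer-Brandis, N. Weber. Universality and approximation rates of graph neural networks with random features. arXiv:2607.26699, 2026.
- J. Heintz. Definability and fast quantifier elimination in algebraically closed fields. *Theoret. Comput. Sci.*, 1983.
- C. Kinn, P. Petersen. Fast approximation and learning of binary classification tasks in o-minimal structures using ReLU neural networks. arXiv:2607.01266, 2026.
- A. Kratsios et al. Algorithmic foundations of deep learning. arXiv:2606.26705, 2026.
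- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
- M. Pacini, X. Dong, B. Lepri, G. Santin. Separation power of equivariant neural networks. ICLR, 2025.
- P. Petersen, A. Sepliarskaia. VC dimensions of group convolutional neural networks. arXiv:2212.09507, 2022.
- V. Satorras, E. Hoogeboom, M. Welling. E(n) equivariant graph neural networks. ICML, 2021.
- A. Sepliarskaia, S. Langer, J. Schmidt-Hieber. On the VC dimension of deep group convolutional neural networks. arXiv:2410.15800, 2024.
- Z. Shen, H. Yang, S. Zhang. Deep network with approximation error being reciprocal of width to power of square root of depth. *Neural Comput.*, 2021.
- J. Siegel. Optimal approximation rates for deep ReLU neural networks on Sobolev and Besov spaces. *JMLR*, 2023.
- J. Siegel, S. Hordan, H. Lawrence, A. Syed, N. Dym. Quantitative approximation rates for group equivariant learning. arXiv:2602.20370, 2026.
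- S. Villar et al. Scalars are universal: Equivariant machine learning, structured like classical physics. NeurIPS, 2021.
- H. Warren. Lower bounds for approximation by nonlinear manifolds. *Trans. AMS*, 1968.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks*, 2017.
- D. Yarotsky. Optimal approximation of continuous functions by very deep ReLU networks. COLT, 2018.
- M. Zaheer et al. Deep Sets. NeurIPS, 2017.
- A. Zweig, J. Bruna. Exponential separations in symmetric neural networks. NeurIPS, 2022.
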